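# Hidden Markov representations of Markov connected component fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a lattice model with weights attached to its connected components is a pixelwise function of a Markov random field with finitely many states, hard constraints being allowed. For the free random cluster model on $\mathbf Z^d$, with $d\ge2$ and $0<p<1$, this happens exactly when $d=2$ or the cluster weight $q$ is an integer. In the plane one finite state space serves for all real $q>0$. For $d\ge3$ integrality is a general phenomenon. Let positive, translation invariant weights with a background colour and finite energy depend arbitrarily on the shapes of the components. Then the factors per component for which a representation exists are all integer multiples of one number. For weights depending on size, we characterize those which have a translation invariant representation on all boxes. In the plane they are the sequences of phase type. For $d\ge3$, provided the ratio of consecutive weights has a limit, they are the sequences which are eventually power sums.

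*Key words:* Connection matrices; Hidden Markov random fields; Markov connected component fields; Phase type sequences; Random cluster model; Spanning trees.

*AMS 2020 Subject classification:* Primary 60G60. Secondary 60K35, 62M40, 82B20.

## 1. Introduction

In this paper we study when a random image specified through its connected components can be produced by local interactions among unobserved variables. Møller & Waagepetersen (1998), henceforth MW, introduced Markov connected component fields (MCCF's), whose density has one factor for each maximal connected set of constant colour. Their aim was to express information on size and shape which is hard to build into a Markov random field (MRF). Their Theorem 1 says which MCCF's are MRF's.

MW also mention a competing way of obtaining global structure, which is to observe a pixelwise function of a MRF. Such hidden MRF's are dense among essentially all stationary fields with finitely many colours (Künsch, Geman & Kehagias, 1995). The question is therefore whether component weights achieve anything which a bounded number of hidden states cannot.

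Two examples in MW bear on this. The random cluster model of Fortuin & Kasteleyn (1972) gives each cluster the weight $q$. For integer $q$ it is a hidden MRF, since each cluster may choose one of $q$ labels (Edwards & Sokal, 1988). In their Section 4.2, MW use the same device for a site model. The device has no meaning for other values of $q$, but this does not exclude a cleverer hidden field.

We show that the answer depends on the dimension. In the plane, components can be counted exactly by local rules, and the random cluster model is a hidden MRF for every real $q>0$. In higher dimensions no hidden field exists unless $q$ is an integer. This integrality does not rely on the special form of the model: it persists for arbitrary shape dependent weights with a background colour and finite energy. We also treat weights depending on size. In particular, the penalties on small and on large components which MW fitted to their two data sets cannot be reproduced with finitely many hidden states.

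Local representations of the planar random cluster model have a long history. The one of Baxter, Kelland & Wu (1976) has complex weights when $q<4$, and the height models of Pasquier (1987) cover the values $q=4\cos^2(\pi/h)$ with integer $h$. Reinhardt (1998) used interlaced trees to show that connectedness of a planar picture can be certified by local rules; see also Borchert & Reinhardt (2006). A related construction for parity constraints is attributed to Cassaigne (unpublished). Those results concern which pictures are allowed. To reproduce a probability law one must also control the number of certificates, and we make the certificate unique by means of a bijection of Bernardi (2007). The effect of merging colours on Markov properties is studied in Van Lieshout & Stoica (2010).

Our negative results rest on a rank bound, of a kind which goes back to Gilbert (1959) for Markov chains. For invariants of abstract graphs and tensor categories, exponential growth of rank is known to force integrality; see Deligne (2002), Freedman, Lovász & Schrijver (2007), Schrijver (2015) and Khovanov, Ostrik & Kononov (2020). Lemma 3, Lemma A3 and the algebra in Appendix B follow that line of thought. Such arguments require the symmetric group to act by relabelling, and a weight depending on lattice shapes has no such symmetry. The main step here is to show that a hidden MRF creates it (Lemmas A1 and A2).

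Section 2 contains the definitions, the results and some examples. The planar construction is given in Section 3 and the rank bound in Section 4. In Section 5 we show that hard constraints are unavoidable and list what remains open. The two longer proofs are in the appendices.

## 2. Definitions and comparison with hidden Markov random fields

We use a strong and a weak notion of representability. Constructions are carried out in the strong sense. Apart from one implication in Theorem 4(a), obstructions apply even in the weak sense.

### 2.1 Definitions

Throughout, $d\ge2$, $V$ is a finite set of at least two colours, and adjacency in $\mathbf Z^d$ is the first order relation. For a set $A$ of pixels, $\partial A$ consists of the pixels outside $A$ which are adjacent to $A$. The perimeter $u(A)$ is the number of adjacent pairs with exactly one member in $A$. The *outer layer* of a box consists of its pixels which have a neighbour outside it.

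A *weight* is a translation invariant function $\Psi_K(l)>0$ of a finite connected set $K$ and a colour $l$. On a box $\Lambda$ it defines the MCCF

$$p_\Lambda(x)\propto W_\Lambda(x)=\prod_{K\in\mathcal K(x)}\Psi_K(l(x_K)),\qquad x\in V^\Lambda, \tag{1}$$

where $\mathcal K(x)$ is the set of components of $x$ and $l(x_K)$ is the colour of $K$. The colour $0$ is a *background colour* if $\Psi_K(0)=1$ for all $K$. The weight has *finite energy* if there is a constant $c$, the same for all boxes, such that $W_\Lambda(x)\le c\,W_\Lambda(x')$ whenever $x$ and $x'$ differ at one pixel.

Let $I$ be a box or $\mathbf Z^d$. A random field $X$ on $I$ is a *$\Psi$-field* if, for each box $\Lambda\subseteq I$, all images on $\Lambda$ have positive probability and

$$\frac{P(X_\Lambda=x)}{P(X_\Lambda=x')}=\frac{W_\Lambda(x)}{W_\Lambda(x')} \tag{2}$$

whenever $x$ and $x'$ have the same coloured components meeting the outer layer of $\Lambda$. The density $p_I$ has this property, since the remaining components do not depend on the image outside $\Lambda$. Hence so has every weak limit of (1) with full support.

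The *random cluster model* on $\Lambda$, with $0<p<1$ and $q>0$, gives a set $\omega$ of open edges a probability proportional to $(p/(1-p))^{|\omega|}q^{k(\omega)}$, where $k(\omega)$ is the number of clusters. We regard it as a random field by recording at $i$ the states of the edges $\{i,i+e_1\},\dots,\{i,i+e_d\}$. The part of the $\Psi$-fields is then played by the *random cluster fields*. These are the laws with two properties:

- Every finite edge pattern has positive probability.
- Given that all edges leaving a finite set $U$ are closed, the edges within $U$ follow the random cluster model on $U$, independently of the rest.

The limit measures and the DLR measures of Grimmett (1995) are random cluster fields.

A field $Y$ on $I$ is a MRF if $Y_A$ and $Y_{I\setminus A}$ are conditionally independent given $Y_{I\cap\partial A}$, for every finite $A\subseteq I$. Neither positivity nor stationarity is assumed. A field $X$ is a *hidden MRF with $N$ states* if $X_i=\varphi(Y_i)$ for a MRF $Y$ with at most $N$ states per pixel.

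We call $\Psi$ *weakly representable* if, for some fixed $N$, there is a $\Psi$-field on $\mathbf Z^d$, or there are $\Psi$-fields on arbitrarily large cubes, which are weak limits of hidden MRF's with $N$ states. If this fails, then no $\Psi$-field on $\mathbf Z^d$ is a hidden MRF, and the number of states must tend to infinity along any approximating sequence.

A *local model* consists of a finite set $E$, a map $\varphi:E\to V$, a radius $r$ and a nonnegative function $w$ of a window of radius $r$. Extend each $y\in E^\Lambda$ by a special symbol outside $\Lambda$, and put

$$H_\Lambda(x)=\sum_{y:\,\varphi(y)=x}\ \prod_{i\in\Lambda}w\big(y_{i+[-r,r]^d}\big).$$

We call $\Psi$ *locally representable* if one local model satisfies $H_\Lambda=c_\Lambda W_\Lambda$ on all boxes, with constants $c_\Lambda>0$. Both notions are defined in the same way for the random cluster model.

**Lemma 1** Suppose that a weight, or the random cluster model, is locally representable. Then its laws on boxes are hidden MRF's with a bounded number of states, so it is weakly representable. Each weak limit as $\Lambda\uparrow\mathbf Z^d$ is a hidden MRF. If the limit is stationary, the hidden field may be taken stationary.

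Proof: Take the whole window around $i$ as the hidden state at $i$. The density of these states is a product of single pixel factors and of indicators that adjacent windows agree on their overlap. It is therefore a MRF. Away from the boundary its conditional distributions are given by one translation invariant specification. This is a family of linear identities between cylinder probabilities, so it is preserved under subsequential weak limits and under averaging over translations. □

### 2.2 Comparison with hidden MRF's

**Theorem 1** Consider the random cluster model with $0<p<1$ and $q>0$.

(a) If $d=2$ or $q$ is an integer, it is locally representable. For $d=2$ the set $E$ does not depend on $p$ or $q$, and on each box the hidden field is a function of $\omega$.

(b) If $d\ge3$ and $q$ is not an integer, it is not weakly representable.

In particular, a weak limit of the laws on boxes $\Lambda\uparrow\mathbf Z^d$ is a hidden MRF if and only if $d=2$ or $q$ is an integer.

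Proof: See Sections 3.2 and 4.2. The last statement follows from (a), (b) and Lemma 1. □

Fix a colour $l$, and let $\Psi^q$ be the weight obtained by multiplying every $\Psi_K(l)$ by $q>0$. If $\Psi$ is locally representable, then labelling the components shows that $\Psi^2,\Psi^3,\dots$ are too. In the plane much more is true. A positive sequence $f$ is of *phase type* if $f(n)=a^{\mathsf T}A^nb$ for $n\ge1$, where the matrix $A$ and the vectors $a,b$ are nonnegative.

**Theorem 2** Let $d=2$. If $\Psi$ is locally representable and $f_l$ is of phase type for each $l\in V$, then $f_l(|K|)\Psi_K(l)$ is locally representable. In particular, for any weight $\Psi$, the weight $\Psi^q$ is locally representable either for all $q>0$ or for none.

Proof: See Section 3.2. □

**Theorem 3** Let $d\ge3$, let $\Psi$ be a weight, and let $\mathcal Q$ be the set of $q>0$ for which $\Psi^q$ is weakly representable.

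(a) The set $\mathcal Q$ is countable.

Suppose in addition that $\Psi$ has a background colour $0\neq l$.

(b) If $\Psi$ has finite energy, then $\mathcal Q\subseteq\{q_0,2q_0,3q_0,\dots\}$ for some $q_0>0$.

(c) Let $\Psi_K(l)=g(K)\exp(\alpha|K|+\beta u(K))$, where the lower and upper limits $g_-$ and $g_+$ of $g(K)$ as $|K|\to\infty$ are positive and finite. If $\Psi$ is weakly representable, then $[g_-,g_+]$ contains an integer.

Proof: See Section 4.2 for (a), and Appendix A for (b) and (c). □

Thus for $d\ge3$, if $1.01\le g(K)\le1.99$ for all large $K$, there is no hidden field, however $g$ depends on the shape of $K$.

Consider finally the weights

$$\Psi_K(l)=f_l(|K|)\exp(\beta_l u(K)), \tag{3}$$

where the $f_l$ are positive sequences and the $\beta_l$ are real. A sequence is *recurrent* if

$$f(n)=\sum_j P_j(n)\lambda_j^n\quad\text{for all large } n, \tag{4}$$

where the sum is finite, the *roots* $\lambda_j$ are distinct nonzero complex numbers, and the $P_j$ are nonzero polynomials. We use the following standard facts. The representation (4) is unique, and it exists if and only if the Hankel matrix $(f(s+t+1))_{s,t\ge0}$ has finite rank. Further, $\limsup|f(n)|^{1/n}=\max|\lambda_j|$, and $f(n)\to0$ only if all $|\lambda_j|<1$.

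We call $f$ a *power sum* if every $P_j$ is a constant positive integer. Equivalently, $f(n)=\lambda_1^n+\dots+\lambda_k^n$ for large $n$, with repetitions allowed.

**Theorem 4** Let $\Psi$ be of the form (3).

(a) Let $d=2$. Then $\Psi$ is locally representable if and only if every $f_l$ is of phase type. If $\Psi$ is weakly representable, then every $f_l$ is recurrent.

(b) Let $d\ge3$. If $\Psi$ is weakly representable, then every $f_l$ is a power sum. Conversely, if every $f_l$ is a power sum and every ratio $f_l(n+1)/f_l(n)$ has a limit in $[0,\infty]$, then $\Psi$ is locally representable.

Proof: See Appendix B. □

**Example 1** The model in Example 6 of MW has a background colour, and $f_l(n)=\gamma\beta^n$ for the other colours. MW represent it by a MRF when $\gamma$ is an integer. By Theorem 4 these are the only possible values for $d\ge3$, whereas every $\gamma>0$ is possible for $d=2$. □

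**Example 2** In their Section 6, MW use $f(n)=\exp(\gamma/n)$ for a rock sample and $f(n)=\exp(\phi+\alpha n+\gamma n^2)$ for a paper texture. Let $\gamma\ne0$. In the first case $f(n)-1$ tends to zero more slowly than exponentially. In the second, $f(n)^{1/n}$ tends to $0$ or $\infty$. Neither sequence is recurrent. With first order connectivity, these models are therefore not weakly representable for any $d\ge2$. □

**Example 3** Let $0<\theta<1$. The weight $f(n)=1+\theta^n$, which favours small components, is locally representable in all dimensions. The weights $f(n)=1-\theta^n$ and $f(n)=n$ are locally representable in the plane, but not even weakly representable for $d\ge3$. □

## 3. Representations in the plane

In this section $d=2$. We first show that local rules can select a unique rooted spanning tree in every cluster. Weights are then computed along these trees.

### 3.1 Selection of trees

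A *local rule* is a condition imposed on all windows of a fixed radius, with the special symbol marking the outside of the box. A *subdivided cluster* is a cluster with a new vertex at the midpoint of each open edge.

**Proposition 1** There exist a finite set $E_0$ and a local rule with the following property. For every rectangle $\Lambda$ and every set $\omega$ of edges in $\Lambda$, exactly one $z\in E_0^\Lambda$ is such that $(\omega,z)$ obeys the rule. From $(\omega,z)$ one can read locally a rooted spanning tree of every subdivided cluster.

We need three facts about a connected plane graph $G$ with a root $o$ on the outer face. An *assignment* gives each edge to one of its endpoints or to one of its adjacent faces. Each vertex other than $o$ and each bounded face must receive exactly one edge, while $o$ and the outer face receive none.

**(F1)** (Temperley's bijection; see Kenyon, Propp & Wilson, 2000.) The edges given to vertices form a spanning tree $T$, and this is a bijection between assignments and spanning trees. An edge of $T$ is given to its endpoint farther from $o$. Any other edge $e$ is given to the adjacent face inside the cycle which $e$ forms with $T$.

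Define an orientation $O_T$ as follows. An edge given to a vertex points to that vertex. An edge given to a face has that face on its right.

The *tour* of $T$ goes counterclockwise round $T$, starting at $o$ in the outer face. It crosses each edge $e\notin T$ once near each end, and the first crossing enters the cycle of $e$. Since the inside of that cycle lies to the right of $e$, the tour meets the head of $e$ before its tail. Thus $O_T$ is the orientation considered by Bernardi. Call an orientation *accessible* if every vertex can be reached from $o$ by a directed path.

**(F2)** (Bernardi, 2007, Proposition 3.) The map $T\mapsto O_T$ is a bijection from the spanning trees onto the accessible orientations with no counterclockwise directed simple cycle.

**(F3)** (Cf. Felsner, 2004.) All orientations with the same in-degrees as a given one have the same reachability relation, and exactly one of them has no counterclockwise directed simple cycle.

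To see (F3), note that two such orientations differ by the reversal of edge disjoint directed simple cycles. This preserves reachability. It also gives uniqueness, since a reversed cycle is counterclockwise in one of the two orientations. For existence, minimize the sum of $\int_e x\,dy$ over the directed edges. Reversing a counterclockwise simple cycle would decrease this sum by twice the enclosed area.

Proof of Proposition 1: Let $\Lambda'$ consist of the points of $(\frac12\mathbf Z)^2$ within sup-distance $\frac12$ of $\Lambda$, with points at Euclidean distance $\frac12$ adjacent. Colour the points of $\Lambda$ and the midpoints of open edges black, and all other points white. The black components are the subdivided clusters, and the outer layer of $\Lambda'$ is white.

Every elementary square of $\Lambda'$ has a black corner in $\Lambda$, and the opposite corner is white. So no square is chequered, and the boundaries between black and white are disjoint simple closed curves. By the Jordan curve theorem, the adjacency graph $\mathcal T$ of the components of both colours is a tree.

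Let $G$ be the grid on $\Lambda'$ with each edge replaced by two parallel edges, and let $o$ be its lower left corner. The variable $z$ records a function $h:\Lambda'\to\mathbf Z_3$ and a recipient for each edge of $G$. This is a bounded amount of information per pixel of $\Lambda$. We impose three local conditions.

(R1) We have $h(o)=0$, and adjacent points have equal values of $h$ if and only if they have equal colours.

Such an $h$ defines an orientation $O_h$. The two edges between points of equal colour get opposite directions, in a fixed manner. Both edges between points of different colours point in the direction in which $h$ increases by $1$ modulo $3$.

(R2) The recipients form an assignment. Let $T$ be its tree.

(R3) Every vertex has the same in-degree in $O_T$ as in $O_h$.

The functions satisfying (R1) correspond bijectively to the orientations of $\mathcal T$. Moreover, $O_h$ is accessible exactly when $\mathcal T$ is oriented away from the component of $o$. By (F2) and (F3), conditions (R2) and (R3) have no solution if $O_h$ is inaccessible, and exactly one solution if it is accessible. This proves existence and uniqueness of $z$.

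For this solution, the strongly connected classes of $O_h$ are the components of the coloured image $\Lambda'$. By (F3) the same holds for $O_T$. Let $K$ be such a class. Let $v$ be the first vertex of $K$ visited by the tour, and let $D$ consist of $v$ and its descendants in $T$.

Suppose that $K\not\subseteq D$. Then some edge points from $D\cap K$ to a vertex $v'\in K\setminus D$. It is not in $T$, so the tour meets its head before its tail. The visits to $D$ occupy one interval of the tour, and hence $v'$ is visited before $v$. This contradicts the choice of $v$, so $K\subseteq D$.

The path in $T$ from $v$ to any vertex of $K$ is directed, and therefore stays in $K$. Thus $T$ restricted to $K$ is a spanning tree of $K$ with root $v$. Its edges can be read from the assignment. If $K$ is black, its root is recognized as the vertex whose parent in $T$ is white. □

### 3.2 Weights along the trees

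Proof of Theorem 1(a): For $d=2$, use $(\omega,z)$ as the hidden field and impose the rule of Proposition 1. Give each open edge the weight $p/(1-p)$ and each root of a subdivided cluster the weight $q$. For integer $q$ and any $d$, give each vertex a label in $\{1,\dots,q\}$, require equal labels across open edges, and use the same edge weights. □

Proof of Theorem 2: Two local models can be run side by side over the same image, so it suffices to represent $\prod_K f_{l(x_K)}(|K|)$. Apply Proposition 1 to the set of edges joining pixels of equal colour. Consider the tree of a component $K$ of colour $l$, and write $f_l(n)=a^{\mathsf T}A^nb$ with $A$ of size $k\times k$. Put $A_v=A$ if $v$ is a pixel, and let $A_v$ be the identity matrix if $v$ is a midpoint.

Give each vertex $v$ two labels $s_v,t_v\in\{1,\dots,k\}$. A leaf gets the weight $A_v(s_v,t_v)$. A vertex with children $v_1,\dots,v_j$, listed in a fixed order of directions, gets the weight

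$$A_v(s_v,s_{v_1})\,1(t_{v_1}=s_{v_2})\cdots1(t_{v_{j-1}}=s_{v_j})\,1(t_{v_j}=t_v).$$

By induction, summing over the labels below $v$ gives $A^n(s_v,t_v)$, where $n$ is the number of pixels in the subtree of $v$. An extra factor $a(s_v)b(t_v)$ at the root makes the total equal to $f_l(|K|)$. The last statement of the theorem follows because constant sequences are of phase type. □

## 4. A rank bound

A hidden MRF can pass only a bounded amount of information through each pixel of a hyperplane. We express this as a bound on rank, and then construct images which test the bound.

### 4.1 Cells

Choose two distinct colours and call them black and white. A *cell* is a box $Q=[-D,D]\times B$ with $B\subset\mathbf Z^{d-1}$. Its outer layer is called the *wall*. Removing the wall and the next layer leaves the *core*.

For a subset $Z$ of the core, colour $Z$ and the wall black and the rest of $Q$ white. Let $W(Z)$ be the product of the weights of all components of this image except the wall. Fix a subset $Z^0$ of the core in the hyperplane $i_1=0$. Fix also finite families $Z^-_\alpha$ and $Z^+_\beta$ of subsets of the core, lying in $i_1<0$ and $i_1>0$ respectively.

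**Lemma 2** If $\Psi$ is weakly representable with $N$ states, then the matrix $M(\alpha,\beta)=W(Z^-_\alpha\cup Z^0\cup Z^+_\beta)$ has rank at most $N^{2|B|}$, whatever the value of $D$.

Proof: Place $n^{d-1}$ translates of $Q$ side by side, so that they form a box $\Lambda=[-D,D]\times B_n$. Choose indices $\alpha$ and $\beta$ separately in each cell. The walls form one fixed component, and no other component meets the outer layer of $\Lambda$. By (2), the probabilities of the resulting images under a $\Psi$-field form a positive multiple of the tensor power $M^{\otimes n^{d-1}}$.

Let $A=\Lambda\cap\{i_1<0\}$. For a hidden MRF with $N$ states, conditioning on $Y_{\partial A}$ writes this matrix of probabilities as a sum of at most $N^{|\partial A|}$ matrices of rank one. The bound on the rank is preserved under limits. Hence

$$(\operatorname{rank}M)^{n^{d-1}}\le N^{|\partial A|},\qquad |\partial A|\le 2n^{d-1}|B|+O(n^{d-2}).$$

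Letting $n\to\infty$ proves the lemma. □

### 4.2 Combs

Let $d\ge3$. We write $(t,y,z)$ for a pixel whose remaining coordinates are zero. The pixels $(0,2j,0)$, $j=1,\dots,m$, are called *terminals*. Give each nonempty set $b\subseteq\{1,\dots,m\}$ its own even number $T_b\ge2$. The *right comb* of $b$ is the union of

- the teeth $\{(t,2j,0):1\le t\le T_b\}$ for $j\in b$,
- the pixels $(T_b,2j,1)$ for $j\in b$,
- the bar $\{(T_b,y,2):2\le y\le 2m\}$.

The *left comb* is its mirror image in $t=0$. A comb is connected and is adjacent to exactly the terminals in $b$. Combs of disjoint sets neither meet nor touch.

For large $D$, all combs lie in the core of the cell with $B=[0,2m+2]\times[-4,4]\times[-2,2]^{d-3}$. Since $|B|=O(m)$, the bound of Lemma 2 becomes

$$\operatorname{rank}M\le R^m, \tag{5}$$

where $R>1$ depends only on $N$ and $d$.

For partitions $\pi,\sigma$ of $\{1,\dots,m\}$, let $Z(\pi,\sigma)$ consist of the terminals, the left combs of the blocks of $\pi$, and the right combs of the blocks of $\sigma$. Its components correspond to the blocks of the finest common coarsening $\pi\vee\sigma$. We write $|\pi|$ for the number of blocks. The number of partitions of $\{1,\dots,m\}$ grows faster than exponentially.

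The next lemma is well known; compare Example 3.4 in Freedman, Lovász & Schrijver (2007).

**Lemma 3** If $c\in\mathbf C$ is not a nonnegative integer, then the matrix $(c^{|\pi\vee\sigma|})$ is nonsingular.

Proof: We have $c^{|\pi\vee\sigma|}=\sum_\rho c(c-1)\cdots(c-|\rho|+1)$, where $\rho$ runs over the common coarsenings of $\pi$ and $\sigma$. So the matrix equals $LCL^{\mathsf T}$. Here $L$ is the incidence matrix of the coarsening order, which is unitriangular, and $C$ is diagonal and nonsingular. □

Proof of Theorem 1(b): Suppose the model is weakly representable, and repeat the proof of Lemma 2 without walls. In each cell, open the edges with both ends in $Z=Z(\pi,\sigma)$, and close all other edges. The states recorded in $A$ depend only on the left partitions, and the other states only on the right partitions.

Apply the definition of a random cluster field with $U$ equal to the union of the cores. Each cell contributes the factor

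$$(p/(1-p))^{e(Z)}\,q^{-|Z|}\,q^{|\pi\vee\sigma|},$$

where $e(Z)$ is the number of edges in $Z$. Both $e(Z)$ and $|Z|$ are sums of a function of $\pi$ and a function of $\sigma$. Hence $(q^{|\pi\vee\sigma|})$ satisfies (5), which contradicts Lemma 3 for large $m$. □

Proof of Theorem 3(a): Let black be the colour $l$. For the weight $\Psi^q$, the sets $Z(\pi,\sigma)$ give the matrix $q^{|\pi\vee\sigma|}M(\pi,\sigma)$, where $M$ is positive and does not depend on $q$. Now $|\pi\vee\sigma|\le(|\pi|+|\sigma|)/2$, with equality only for $\pi=\sigma$. So the determinant is a polynomial in $q$ whose leading term comes from the diagonal alone, and it has finitely many zeros. By (5), each $q\in\mathcal Q$ is such a zero for some $m$. □

## 5. Final remarks

The hidden fields above have hard constraints, as do those of Edwards & Sokal and of MW. This cannot be avoided, even for $q=2$.

**Proposition 2** Let $0<p<1$ and $q\ne1$. No random cluster field on $\mathbf Z^d$ is a pixelwise function of a MRF whose single pixel conditional probabilities are bounded below by some $\delta>0$.

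Proof: Suppose otherwise. We may assume that $\delta<\hat p=p/(p+q(1-p))$. On the boundary of a large lattice rectangle choose $n$ edges $\{i_j,i_j+e_1\}$, with no two of the $i_j$ adjacent. Let $\omega_1,\dots,\omega_n$ be their states. Let $F$ be the event that the other edges of this cycle are open and all further edges touching it are closed.

Given $F$, the $\omega_j$ have a density proportional to $1+(q-1)\omega_1\cdots\omega_n$ with respect to independent Bernoulli variables with mean $\hat p$. Given $F$ and the hidden field outside $\{i_1,\dots,i_n\}$, they are independent with means in $[\delta,1-\delta]$.

Consequently $\xi(\omega_1)\prod_{j\ge2}(\omega_j-\delta)$ has nonnegative mean given $F$, both for $\xi(t)=t-\delta$ and for $\xi(t)=1-\delta-t$. This mean is a positive multiple of

$$\xi(\hat p)(\hat p-\delta)^{n-1}+(q-1)\,\hat p\,\xi(1)(\hat p-\hat p\delta)^{n-1}.$$

The second term dominates for large $n$, and it is negative for one of the two choices of $\xi$. □

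Three questions are not settled here.

- In the plane, can a recurrent sequence which is not of phase type, such as $2+\cos n$, be weakly representable?
- For $d\ge3$, which power sums with oscillating ratios are representable?
- Does Theorem 3(b) hold without a background colour or without finite energy?

## Appendix A: Proof of Theorem 3(b) and (c)

We use Ramsey's theorem to extract from $\Psi$ a weight on abstract cycles which depends only on the order of their terminals. We then show that the rank bound removes the dependence on the order. After that, the characters of the symmetric group can be applied.

Let black be $l$ and white be the background colour, so that $W(Z)$ is the product of the weights of the components of $Z$. Use the combs of Section 4.2 with $n$ terminal positions, and only combs of two-element sets. A set of terminals, together with a left and a right perfect matching of it, determines a set $Z$. The components of $Z$ correspond to the alternating cycles of the two matchings.

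Under the assumptions of (b), define $g(K)$ for such a component $K$ as $\Psi_K(l)$ divided by the product of the weights of its combs. If $K$ has $2\ell$ terminals, turning them white one at a time gives

$$c^{-2\ell}\le g(K)\le c^{2\ell}. \tag{A1}$$

Under the assumptions of (c), use the given function $g$. It satisfies (A1) for some $c$, since there are finitely many shapes of each size. In both cases $W(Z)$ equals $\prod_K g(K)$ up to positive row and column factors. So for $q\in\mathcal Q$ and any fixed set of terminals, (5) shows that the matrix $\prod_K q\,g(K)$, indexed by the two matchings, has rank at most $R_q^n$.

A *diagram of order $m$* is a pair $(\sigma,\tau)$ of perfect matchings, left and right, between the *lower* terminals $1,\dots,m$ and the *upper* terminals $m+1,\dots,2m$. It is *connected* if it forms a single cycle. Renumbering the terminals of a cycle increasingly gives a connected diagram, called the *type* of the cycle.

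For a positive function $\psi$ on connected diagrams, let $F_m^\psi(\sigma,\tau)$ be the product of $\psi$ over the types of the cycles of $(\sigma,\tau)$. Call $\psi$ *tame* if there is an $R$ with $\operatorname{rank}F^\psi_m\le R^m$ for all $m$.

**Lemma A1** Let $q_1,q_2,\ldots\in\mathcal Q$. There is a positive $\psi$ such that every $q_j\psi$ is tame. Under the assumptions of (c), its values lie in $[g_-,g_+]$.

Proof: Fix $k$ and $\epsilon>0$. A set of $2\ell$ terminal positions and a connected diagram of order $\ell$ determine a component $K$. Call a set $S$ of $2k$ positions *homogeneous* if, for each connected diagram of order $\ell\le k$, the value $g(K)$ varies by at most $\epsilon$ over the $2\ell$-element subsets of $S$.

By (A1) and Ramsey's theorem, every sufficiently large set of positions contains a homogeneous set, and the required size does not depend on $n$. For large $n$ we can therefore extract $t\ge n/(4k)$ disjoint homogeneous sets, one after another.

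Use only the terminals in these sets, and only matchings which join the lower half of each set to its upper half. The matrix $\prod_K q_jg(K)$ is then the tensor product of the corresponding matrices $M_{S,j}$ of the individual sets. With $R_j=R_{q_j}$ we obtain

$$\sum_S\log\operatorname{rank}M_{S,j}\le n\log R_j\le4kt\log R_j.$$

So the inequality

$$\log\operatorname{rank}M_{S,j}\le2^{j+2}k\log R_j \tag{A2}$$

fails for a proportion less than $2^{-j}$ of the sets. Choose a set $S$ for which it holds for all $j$.

Now let $\epsilon\to0$ and $n\to\infty$. Along a subsequence, the values of $g$ on the chosen sets converge to a function $\psi^{(k)}$ of types of order at most $k$. The matrices $M_{S,j}$ converge to $F_k^{q_j\psi^{(k)}}$, which therefore obeys the bound in (A2).

For $m\le k$, a positive multiple of the $\lfloor k/m\rfloor$-th tensor power of $F_m$ is a submatrix of $F_k$. Hence

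$$\log\operatorname{rank}F_m^{q_j\psi^{(k)}}\le2^{j+3}m\log R_j.$$

Let $\psi$ be a pointwise subsequential limit of $\psi^{(k)}$. It inherits these bounds, and it is positive by (A1). The last assertion holds because every component used has more than $n$ pixels. □

**Lemma A2** If $\psi$ is tame, then its value on a connected diagram depends only on the order of the diagram.

Proof: Two connected diagrams of the same order differ by a permutation of the lower terminals and a permutation of the upper terminals. It suffices to prove invariance under the exchange of two consecutive lower terminals $a$ and $a'=a+1$, since upper terminals are treated in the same way. Suppose that this exchange changes the value of $\psi$ on a connected diagram $P$ of order $\ell\ge2$ by $\delta\neq0$.

Take $k$ copies $(v,1),\dots,(v,k)$ of each terminal $v$ of $P$. Order them lexicographically, except that the copies of $a$ and $a'$ are interleaved:

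$$(a,1)<(a',1)<(a,2)<(a',2)<\cdots.$$

Let $J$ be a set of two terminals of $P$, different from $a$ and $a'$, to be chosen below. For a permutation $\rho$ of $\{1,\dots,k\}$, let $\sigma_\rho$ consist of $k$ copies of the left matching of $P$. The $i$-th copy uses $(v,\rho(i))$ for $v\in J$ and $(v,i)$ for $v\notin J$. Define $\tau_\rho$ in the same way from the right matching.

For $U\subseteq\{1,\dots,k\}$, let $s_U$ exchange $(a,i)$ and $(a',i)$ for all $i\in U$. Put

$$\Delta(\rho,\rho')=\sum_U(-1)^{k-|U|}F^\psi_{k\ell}(s_U\sigma_\rho,\,s_U\tau_{\rho'}).$$

This is a signed sum of $2^k$ submatrices of $F^\psi_{k\ell}$, so $\operatorname{rank}\Delta\le2^kR^{k\ell}$. For $\rho=\rho'$ the diagram consists of $k$ cycles of type $P$, and the sum factorizes to give $\Delta(\rho,\rho)=\delta^k$. We show that $\Delta$ is diagonal. This gives $k!\le2^kR^{k\ell}$ for all $k$, a contradiction.

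Suppose that $\rho(i)\ne\rho'(i)$. It suffices to show that exchanging $(a,i)$ and $(a',i)$ leaves every value of $F^\psi_{k\ell}$ in the sum unchanged, for then the terms cancel in pairs. Note that exchanging two consecutive terminals on different cycles changes the type of no cycle.

First let $\ell\ge3$. Removing $a$ and $a'$ from the cycle $P$ leaves two paths. Each contains an upper terminal, and at least one contains a lower terminal. Let $J$ consist of a lower terminal from one path and an upper terminal from the other.

Then $J$ cuts $P$ into two segments, one through $a$ and one through $a'$. Each segment joins a lower to an upper terminal, so it has an odd number of edges. Thus one segment begins and ends with left edges, and the other begins and ends with right edges. In $(\sigma_\rho,\tau_{\rho'})$, copy $i_1$ of the former has its ends at $J\times\{\rho(i_1)\}$, and copy $i_2$ of the latter has its ends at $J\times\{\rho'(i_2)\}$. They form a cycle exactly when $\rho(i_1)=\rho'(i_2)$. Hence $(a,i)$ and $(a',i)$ lie on different cycles, and this remains true after applying any $s_U$. The lemma is thereby proved for all orders $\ell\ge3$.

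For $\ell=2$, let $J$ consist of the two upper terminals. Then $(a,i)$ and $(a',i)$ are matched to $J\times\{\rho(i)\}$ on the left and to $J\times\{\rho'(i)\}$ on the right. These are four distinct terminals. So $(a,i)$ and $(a',i)$ lie either on different cycles or on a common cycle of order at least $4$. By the previous case, the exchange again has no effect. □

**Lemma A3** Let $\psi$ be tame, with value $\psi_\ell$ on diagrams of order $\ell$. Then $\psi_\ell=\sum_i m_i\alpha_i^\ell$ for all $\ell\ge1$, where the sum is finite, the $\alpha_i$ are distinct nonzero complex numbers, and the $m_i$ are nonzero integers.

Proof: We use standard facts on symmetric functions (Macdonald, 1995, Chapter I). Specialize the power sum symmetric functions to $p_\ell=\psi_\ell$. The complete symmetric functions then satisfy

$$\sum_{n\ge0}h_nt^n=\exp\sum_{\ell\ge1}\psi_\ell t^\ell/\ell. \tag{A3}$$

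Regard matchings as bijections from the lower to the upper terminals. By the formula of Frobenius, $F_m^\psi(\sigma,\tau)=\sum_\lambda s_\lambda\,\chi^\lambda(\tau^{-1}\sigma)$, where $s_\lambda$ is the Schur function and $\chi^\lambda$ is the irreducible character. The matrices $\chi^\lambda(\tau^{-1}\sigma)$ are nonzero multiples of mutually orthogonal projections of rank $(\dim\lambda)^2$. So $s_\lambda\ne0$ implies $(\dim\lambda)^2\le R^m$.

Let $\lambda$ have $n+1$ rows of length $n$, so that $m=n(n+1)$. The hook formula gives $\dim\lambda\ge m!/(2n)^m\ge(n/2e)^m$. Hence $s_\lambda=0$ for all large $n$. By the Jacobi–Trudi identity, $s_\lambda=\pm\det(h_{i+j})_{0\le i,j\le n}$.

Kronecker's theorem (see Salem, 1963, Chapter I) states that a power series is rational if these determinants vanish for all large $n$. So (A3) equals a finite product $\prod_i(1-\alpha_it)^{-m_i}$ with integer exponents. Taking logarithms proves the lemma. □

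Proof of Theorem 3(b): We may assume that $\mathcal Q$ is nonempty. By (a) it can be listed as $q_1,q_2,\dots$, with repetitions if necessary. Take $\psi$ from Lemma A1. By Lemmas A2 and A3, $q_1\psi_\ell=\sum_i m_i\alpha_i^\ell$, and the sum is nonempty because $\psi>0$. The same lemmas apply to $q_j\psi$. By uniqueness of the representation, $m_1q_j/q_1$ is an integer for every $j$. So we may take $q_0=q_1/|m_1|$. □

Proof of Theorem 3(c): Apply the three lemmas with all $q_j=1$. We obtain $\psi_\ell=\sum_i m_i\alpha_i^\ell\in[g_-,g_+]$ for all $\ell$. Boundedness forces $|\alpha_i|\le1$. The averages $(\psi_1+\dots+\psi_n)/n$ therefore converge to the coefficient of the root $1$, or to zero if there is no such root. This limit is an integer in $[g_-,g_+]$. □

## Appendix B: Proof of Theorem 4

In the proofs of necessity we fix a colour $l$, call it black, and write $f=f_l$. White is any other colour.

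*Weak representability implies recurrence.* Use a cell with $B=[-2,4]\times[-2,2]^{d-2}$. For $0\le s,t\le n$, let $Z$ contain the segment from $-s$ to $t$ on the first axis. On the parallel line through $2e_2$, add $n-s$ isolated pixels to the left of the hyperplane $i_1=0$ and $n-t$ to the right.

The white pixels form one component, whose size does not depend on $s$ or $t$. All perimeters are sums of a function of $s$ and a function of $t$. So $W(Z)=f(s+t+1)$ up to positive row and column factors. By Lemma 2 the rank of this matrix is bounded in $n$, and $f$ is recurrent.

*Proof of (a).* The weight $\exp(\beta_lu(K))$ is given by nearest neighbour factors, so sufficiency follows from Theorem 2.

For necessity we use the theorem of Soittola (1976); see also Berstel & Reutenauer (2011, Chapter 8). It states that a positive sequence is of phase type if and only if it is recurrent and, for some $k$, each subsequence $n\mapsto f(kn+j)$ has exactly one root of maximal modulus.

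Suppose that $\Psi$ is locally representable, and let $\Lambda=[1,2n+1]\times[1,3]$. Consider two images which are white except in the middle row. There $x^n$ is black at $2,3,\dots,n+1$, and $\tilde x^n$ is black at $2,4,\dots,2n$. Each has one white component, and these have equal size. Therefore

$$H_\Lambda(x^n)/H_\Lambda(\tilde x^n)=c_1c_2^nf(n)$$

for some constants $c_1,c_2>0$.

Transfer matrices along the strip give, for large $n$,

$$H_\Lambda(\tilde x^n)=a_0^{\mathsf T}A_0^{n-n_0}b_0,\qquad H_\Lambda(x^n)=a_1^{\mathsf T}A_1^{n-n_0}CA_2^{n-n_0}b_1,$$

with nonnegative matrices and vectors. The second expression is a nonnegative combination of the entries of $(A_1^{\mathsf T}\otimes A_2)^{n-n_0}$. So both sequences are of phase type after a shift of the index.

By Soittola's theorem there is a $k$ such that, on each residue class modulo $k$, both sequences are a polynomial times an exponential, with exponentially small relative error. Hence

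$$Q(n)f(kn+j)=P(n)\lambda^n(1+O(\theta^n)),$$

where $P,Q$ are nonzero polynomials, $\lambda>0$ and $\theta<1$. We already know that $f$ is recurrent. The left side is thus recurrent, with the same roots as $f(kn+j)$, and the display shows that all roots other than $\lambda$ have modulus less than $\lambda$. By Soittola's theorem, $f$ is of phase type.

*Necessity in (b).* Write $f$ in the form (4) and consider the sets $Z(\pi,\sigma)$ of Section 4.2, counting the terminals as parts of the left combs. By prolonging one tooth, each comb can be given any size $s\ge s_0$, where $s_0$ depends on $m$. Take $s_0$ so large that (4) holds for $n\ge s_0$. Given finitely many choices of sizes, add isolated pixels $(t,2,-2)$, with $t$ even and nonzero, so that the number of black pixels on each side is constant.

The white pixels of the cell are connected. Indeed, in the core, black pixels with odd $t$ have $z=0$ and even $y$, and black pixels with odd $y$ have $z=2$ and even $t$. So at most two white steps lead from any white pixel of the core to a pixel with $t$ and $y$ both odd. From there a white line in the third direction leads to the white layer round the core.

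Up to positive row and column factors, $W(Z)$ is therefore the product, over the blocks of $\pi\vee\sigma$, of $f$ evaluated at the total size of the combs in the block.

Define a linear functional on polynomials divisible by $\zeta^{s_0}$ by $L(\zeta^n)=f(n)$. By (4),

$$L(G)=\sum_j\big[P_j(\zeta\,d/d\zeta)\,G\big](\lambda_j).$$

Taking linear combinations of rows and of columns does not increase rank. We may thus attach to each comb any polynomial divisible by $\zeta^{s_0}$. A block of $\pi\vee\sigma$ then contributes $L$ applied to the product of its polynomials, and the resulting matrix still satisfies (5).

Fix $j$ and let $k=\deg P_j$. By the Chinese remainder theorem there is a polynomial $e$, divisible by $\zeta^{s_0}$, such that $e-1$ vanishes to order greater than $k$ at $\lambda_j$, and $e$ vanishes to order greater than $\deg P_i$ at every other root $\lambda_i$.

Suppose that $k\ge1$, and put $\xi=(\zeta-\lambda_j)^ke$. Then $L(\xi e)$ is $k!\lambda_j^k$ times the leading coefficient of $P_j$, so it is nonzero. On the other hand $L(\xi^ae^a)=0$ for $a\ge2$. Let $m$ be even and let $\pi,\sigma$ range over the partitions into pairs. Attach $\xi$ to all left combs and $e$ to all right combs. The resulting entry is nonzero exactly when $\pi=\sigma$. So the rank is $1\cdot3\cdots(m-1)$, which contradicts (5) for large $m$.

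Hence $P_j$ is a nonzero constant $c$. Attaching $e$ to all combs gives the matrix $(c^{|\pi\vee\sigma|})$. By Lemma 3 and (5), $c$ is a positive integer.

*Sufficiency in (b).* The perimeter factors are local and the colours can be treated separately. It is therefore enough to give the weight $f(|K|)$ to each component of one colour.

Write $f(n)=\sum_j\lambda_j^n$ for large $n$, with repetitions. Let $\varrho=\max|\lambda_j|$, and let $\lambda$ be the limit of $f(n+1)/f(n)$. If $\lambda=\infty$, then $f(n)=o(\varrho^n)$, which is impossible. So $f(n+1)-\lambda f(n)=o(\varrho^n)$, and every root of modulus $\varrho$ equals $\lambda$. Thus, for $n\ge n_0$,

$$f(n)=\lambda^n\Big(c+\sum_j\mu_j^n\Big),$$

where $\lambda>0$, $c$ is a positive integer, $|\mu_j|<1$, and the list of the $\mu_j$ is closed under conjugation.

Let $\Gamma$ be the abelian group with one factor $\mathbf Z_2$ for each real $\mu_j$ and one factor $\mathbf Z_3$ for each conjugate pair. Assign the $\mu_j$ to the nontrivial characters of the corresponding factors. Assign $1$ to the trivial character and $0$ to all remaining characters. This defines numbers $\mu_\chi$ with $\mu_{\bar\chi}=\overline{\mu_\chi}$. With the convention $0^0=1$, the functions

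$$w_s(\eta)=\sum_\chi\mu_\chi^s\,\chi(\eta),\qquad\eta\in\Gamma,$$

are real. We have $w_0(\eta)=|\Gamma|\,1(\eta=0)\ge0$. Also $w_s\ge0$ for all $s\ge s_1$, once $s_1$ is so large that $\sum_j|\mu_j|^{s_1}\le1$.

Components with fewer than $\max(n_0,s_1)$ pixels fit into a bounded window. Each of their pixels is given the weight $f(|K|)^{1/|K|}$.

In a larger component $K$ we define masses $s_i$, each either zero or at least $s_1$, with sum $|K|$. Let the hidden state record the coordinates modulo $2s_1+1$, measured from the lowest corner of the box. Local rules determine these uniquely. Go through the residue classes in a fixed order. Select a pixel of $K$ if no previously selected pixel lies within distance $2s_1$ of it, with distance measured along paths in $K$. The selected pixels are then more than $2s_1$ apart, and every pixel of $K$ is within distance $2s_1$ of one of them.

Each pixel sends a unit of mass to the nearest selected pixel, with ties broken lexicographically. A selected pixel receives the mass of its whole ball of radius $s_1$, which is at least $s_1$. Since there are finitely many residue classes, the resulting mass $s_i$ is determined by a bounded window around $i$.

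Give each pixel of $K$ the weight $\lambda$ and a label in $\{1,\dots,c\}$, and require adjacent labels in $K$ to agree. For the labels $2,\dots,c$ nothing more is done. For the label $1$, put an element $\eta_e\in\Gamma$ on each edge $e$ of $K$, directed along the positive axis. Give each edge the weight $1/|\Gamma|$, and give each pixel $i$ the weight $w_{s_i}(\operatorname{div}\eta(i))$. Here $\operatorname{div}\eta(i)$ is the sum over outgoing edges minus the sum over incoming edges. Unused hidden variables take a fixed value. All these weights are local and nonnegative.

Expand each $w_{s_i}$ in characters. Summation over $\eta_e$ forces the characters at the two ends of $e$ to agree. Since $K$ is connected, the label $1$ contributes $\sum_\chi\mu_\chi^{|K|}=1+\sum_j\mu_j^{|K|}$. Adding the other $c-1$ labels and multiplying by $\lambda^{|K|}$ gives $f(|K|)$. □
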